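# The exact growth rate of the Vapnik–Chervonenkis dimension of polynomial recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koiran and Sontag proved that recurrent networks with $w$ weights and a fixed nonlinear polynomial activation have VC dimension $O(wk)$ on inputs of length $k$, and they designed an architecture that reaches this order. We ask what a *given* architecture achieves, and find the exact leading term. If the activation has degree $d\ge 2$, then as $k\to\infty$:

- A fully connected network with at least $d$ units has VC dimension $(1+o(1))\,wk\log_2 d$, unless the activation is a shifted power $a(s-\gamma)^d+\eta$.
- If the activation takes some value at $d$ distinct real points, this statement extends to every connection graph in which each unit has a self-loop and lies on a path from the input to the output.
- For shifted powers, which include all quadratics, both statements hold once $w$ is reduced by the number of units that can be rescaled. A single quadratic neuron with adjustable initial state has VC dimension $(3+o(1))k$.

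These rates can be approached with bounded weights, a finite input alphabet and a margin independent of $k$.

## 1. Introduction

The VC dimension of a recurrent network can grow with the length $k$ of its input, although the number $w$ of weights stays fixed. For a polynomial activation of fixed degree $d\ge2$, the proof of Theorem 3 of Koiran and Sontag [13] gives the upper bound $2wk\log_2d+O(w)$, and their Theorem 6 gives a lower bound $\Omega(wk)$.

The two bounds differ in scope. The first applies to all architectures. The second applies to a sparse circuit built for the purpose, which keeps the labels in the initial states of some units and spends all its other weights on retrieving them. It does not tell us whether one more connection, added to a network that is already given, increases the capacity in proportion to $k$. We therefore ask: *for a given architecture, does the VC dimension divided by $k$ converge, and to what?*

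For an example, take the two-unit wiring used as an illustration in [13], with biases added:

$$x_1^+=\sigma(a_{11}x_1+a_{12}x_2+b_{11}u_1+b_{12}u_2+c_1),\qquad x_2^+=\sigma(a_{22}x_2+b_{21}u_1+c_2).$$

Counting the two initial states, there are ten weights. There is no room here for a separate memory, address decoder or output register. Nevertheless, we shall see that the VC dimension is asymptotic to $10k\log_23$ when $\sigma(s)=s^3-s$. It is asymptotic to $8k$ when $\sigma$ is quadratic, because two weights are then lost to scaling symmetries.

The lower bound uses a single chaotic part of the network to serve all the weights. A prefix of the input steers the state onto a horseshoe with $d$ branches. The itinerary that follows depends on the weights, and we prove that for suitable prefixes, one for each weight not lost to symmetry, the itineraries can be prescribed independently. A suffix of the input then makes the same units extract one bit from the itinerary and hold it until time $k$.

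We know of no earlier exact leading term for a nonlinear recurrent architecture of this kind. Linear recurrent networks were treated in [5]. Later lower bounds for deep ReLU networks [3], looped networks [14] and transformers [21] again use networks designed for the proof, and are tight up to constant or logarithmic factors. Refined upper bounds for polynomial and rational networks appear in [17, 18].

Several of our ideas have antecedents. Labels were stored in orbits of the logistic map in [12, 13], and [19] relates chaotic itineraries to the VC dimension of the iterates of an interval map. The persistence of horseshoes is classical [9], and our proof of it resembles the anti-integrable limit [2]. Transversality is used to control several orbits at once in complex dynamics [4]. Our count of effective weights is related to identifiability results for recurrent networks [1] and for feedforward polynomial networks [10, 11]. Its proof pulls back the input direction as in [8], and separates the units by their complex singularities, in the spirit of [6].

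## 2. Precise definitions

Throughout, $\sigma$ is a real polynomial of degree $d\ge2$, applied to vectors coordinatewise. A *recurrent net* with $n$ units and $m$ inputs is a system

$$z(t)=Ax(t)+Bu(t)+c,\qquad x(t+1)=\sigma(z(t)),\qquad x(0)=x^0. \tag{1}$$

We write $\theta=(A,B,c,x^0)$ and $f_\theta(x,u)=\sigma(Ax+Bu+c)$, and denote the first column of $B$ by $b$. A *word* is a finite sequence of *letters* in $\mathbb R^m$. A real number $u$ used as a letter stands for $(u,0,\dots,0)$. The state reached from $x^0$ after a word $u$ is $x(u;\theta)$.

### 2.1. Architectures

As in [13], an *architecture* $\mathcal A=(\alpha,\beta,\xi,\sigma)$ uses binary arrays $\alpha,\beta,\xi$ to mark the adjustable entries of $A,B,x^0$. The other entries are zero. Every unit also has an adjustable bias $c_i$. Thus $\theta$ ranges over $\mathbb R^w$, where $w$ is $n$ plus the number of ones in $\alpha,\beta,\xi$.

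The graph of $\mathcal A$ has vertices $0,1,\dots,n$. Vertex $0$ represents the first input component, and unit $1$ is the output unit. There is an edge $j\to i$ if $\alpha_{ij}=1$, and an edge $0\to i$ if $\beta_{i1}=1$. We call $\mathcal A$ *admissible* if:

**(A1)** For every nonempty set $S$ of units, at least $|S|+1$ vertices (possibly including members of $S$) have an edge into $S$.

**(A2)** Every unit has a path to unit $1$.

**(A3)** Either (a) $\sigma$ takes some value at $d$ distinct real points and unit $1$ has a loop, or (b) unit $1$ belongs to a set $Q$ of $d$ units such that $\alpha_{ij}=\beta_{i1}=1$ for all $i,j\in Q$.

Condition (A1) implies that every unit is reachable from vertex $0$, since the set of unreachable units would violate it. If all units have loops, (A1) is equivalent to this reachability.

We call $\sigma$ a *shifted power* if $\sigma(s)=a(s-\gamma)^d+\eta$, that is, if $\sigma'$ has only one complex root. Unit $i$ is *scalable* if $\sigma$ is a shifted power and either $\eta=0$ or $\xi_i=1$. Put

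$$r=r(\mathcal A)=w-\#\{\text{scalable units}\}.$$

### 2.2. VC dimension

Let $H(s)=1$ for $s>0$, and $H(s)=0$ otherwise. A set of words is *shattered* by a class of classifiers if the class realizes all its binary labelings. The VC dimension is the largest size of a shattered set.

For a fixed $\tau\in\mathbb R$, let $\mathrm{VC}_\tau(\mathcal A,k)$ be the VC dimension of the classifiers $H(x_1(k)-\tau)$ on words of length $k$. The convention of [13] is $\tau=0$. Let $\mathrm{VC}(\mathcal A,k)$ be the VC dimension of the larger class $H(Cx(k)+e)$, in which the affine readout is adjustable too. The readout coefficients are not counted in $w$.

From now on, $\tau$ is any fixed interior point of $\sigma(\mathbb R)$. Asymptotic notation refers to $k\to\infty$ with $\mathcal A$ fixed.

### 2.3. Statements of main results

**Theorem 1.** *For every admissible architecture,*

$$\lim_{k\to\infty}\frac{\mathrm{VC}_\tau(\mathcal A,k)}k=\lim_{k\to\infty}\frac{\mathrm{VC}(\mathcal A,k)}k=r(\mathcal A)\log_2d.$$

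Two special cases follow at once.

**Corollary 1.** *For a fully connected network with $n\ge d$ units, $m$ inputs and zero initial state, the limit is $n(n+m)\log_2d$ if $\sigma(s)=a(s-\gamma)^d$. For every other polynomial of degree $d$ it is $n(n+m+1)\log_2d$.*

**Corollary 2.** *Suppose that every unit has a loop and lies on a path from vertex $0$ to unit $1$. For $\sigma(s)=s^2$ the limit is $w-n$. If $d\ge3$ and $\sigma$ has $d$ distinct real roots, it is $w\log_2d$.*

Paths here may repeat vertices. In Corollary 2 the position of a connection is irrelevant: a weight at the far end of a long chain contributes as much as a weight of the output unit.

Theorem 1 combines the following two bounds, proved in Sections 3 and 4.

**Theorem 2.** *If every unit is reachable from vertex $0$, then $\mathrm{VC}(\mathcal A,k)\le rk\log_2d+O(\log k)$.*

**Theorem 3.** *Let $\mathcal A$ be admissible and $\epsilon>0$. There are a finite set $\Sigma\subset\mathbb R^m$, a bounded set $U\subset\mathbb R^w$ and $\mu>0$ with the following property. For all large $k$, some set of at least $(1-\epsilon)rk\log_2d$ words in $\Sigma^k$ is shattered by classifiers $H(x_1(k)-\tau)$ that have weights in $U$ and satisfy $|x_1(k)-\tau|\ge\mu$ on these words.*

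## 3. Upper bound

We use Warren's bound [20] in the form given in [7]: $N\ge r$ real polynomials of degree at most $D$ in $r$ variables realize at most $(8eDN/r)^r$ sign vectors in $\{-,0,+\}^N$.

**Proof of Theorem 2.** Let unit $i$ be scalable and $\lambda>0$. Replace $z_i-\gamma$ by $\lambda(z_i-\gamma)$, and $x_i-\eta$ by $\lambda^d(x_i-\eta)$. This multiplies the weights entering $i$ by $\lambda$ and those leaving it by $\lambda^{-d}$, and it changes some biases and $x_i^0$. By the definition of a scalable unit, the result is a net with the same architecture. Its states are the images of the old states under an invertible affine map, so its affine readouts give the same classifiers.

For each scalable unit choose an incoming edge from a vertex nearer to $0$. Rescaling these units in order of increasing distance from $0$ brings the weight of every chosen edge into $\{-1,0,1\}$. We may therefore restrict $\theta$ to at most $3^n$ affine subspaces of dimension $r$.

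The degree $D_t$ of $x(t)$ in $\theta$ satisfies $D_0\le1$ and $D_{t+1}\le d(D_t+1)$, so $D_k\le3d^k$. Given words $u^1,\dots,u^M$ of length $k$, form the matrix with rows $(x(u^j;\theta),1)$. It has at most $(2M)^{n+1}$ minors, each of degree at most $3(n+1)d^k$.

A labeling is realized by an affine readout exactly when the convex hulls of its two classes are disjoint. Equivalently, no minimal linear dependence among the rows has its positive coefficients in one class and its negative coefficients in the other. By Cramer's rule, the signs of the minors determine the signs in all minimal dependences. They therefore determine the set of realizable labelings, which has at most $(M+1)^{n+1}$ members by Sauer's lemma.

If $M\ge r$ words are shattered, we obtain

$$2^M\le 3^n(M+1)^{n+1}\bigl(24e(n+1)d^k(2M)^{n+1}/r\bigr)^r.$$

Thus $M\le rk\log_2d+O(\log (M+1))$, and the theorem follows. □

## 4. Lower bound

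In this section $\mathcal A$ is admissible.

### 4.1. Sensitivity to the weights

Call $\theta$ *regular* if:

**(R1)** None of the $w$ weights is zero, $A$ is invertible, and $A^{-1}b$ has no zero entry.

**(R2)** At the zero input, the derivatives of $z(n-1)$ with respect to $u_1(0),\dots,u_1(n-1)$ are linearly independent, and $\sigma'(z_i(t))\ne0$ for all $i$ and all $t<n$.

**Lemma 1.** *Regular weight vectors are dense in $\mathbb R^w$.*

**Proof.** Each requirement says that a certain polynomial in $\theta$ does not vanish, so it suffices to satisfy them separately. By (A1) and Hall's theorem, every $n\times n$ minor of $[\,b\ A\,]$ is a nonzero polynomial. With Cramer's rule, this settles (R1).

Lin's theorem [15] states that a zero pattern admits a pair $(A,b)$ with $b,Ab,\dots,A^{n-1}b$ independent, provided that all units are reachable from the input and every set $S$ of units has at least $|S|$ in-neighbours. Take such a pair and a real $\zeta$ with $\sigma'(\zeta)\ne0$. Consider the weights $(\epsilon A,B,\zeta\mathbf 1,0)$, where $\mathbf 1=(1,\dots,1)$. At the zero input, $z(t)=\zeta\mathbf 1+O(\epsilon)$ for $t<n$, and

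$$\frac{\partial z(n-1)}{\partial u_1(n-1-j)}=\epsilon^j\bigl(\sigma'(\zeta)^jA^jb+O(\epsilon)\bigr).$$

Hence (R2) holds for small $\epsilon\ne0$. □

Fix a regular $\theta$ and a direction $\dot\theta=(\dot A,\dot B,\dot c,\dot x^0)\in\mathbb R^w$. A dot will denote the derivative in this direction. On $\mathbb C^{2n}$ define

$$\hat\sigma(z,\dot z)=(\sigma(z),\sigma'(z)\dot z),\qquad \hat A(x,\dot x)=(Ax,\dot Ax+A\dot x),\qquad \hat f=\hat A\hat\sigma+(c,\dot c),$$

where $\hat\sigma$ acts separately on the $n$ coordinate planes $(z_i,\dot z_i)$. Then

$$(z,\dot z)(T+1)=\hat f\bigl((z,\dot z)(T)\bigr)+\bigl(Bu(T+1),\dot Bu(T+1)\bigr).$$

Let $Z_T\subseteq\mathbb C^{2n}$ be the Zariski closure of the set of values of $(z,\dot z)(T)$ over all complex inputs. It is irreducible. We call a set *invariant along* a vector if translation by every complex multiple of that vector preserves it. For instance, $Z_T$ is invariant along $(b,\dot b)$.

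By (R2) and the invertibility of $A$, the values of $z(T)$ are Zariski dense in $\mathbb C^n$ for $T\ge n-1$. For such $T$, the differential $D\hat f$ is invertible at generic points of $Z_T$, so $\dim Z_{T+1}\ge\dim Z_T$. Choose $T_0\ge n-1$ from which the dimension is constant.

For $T\ge T_0$, the set $\hat f(Z_T)$ is dense in $Z_{T+1}$. Consequently the rational vector field $V=(D\hat f)^{-1}(b,\dot b)$ is tangent to $Z_T$ at generic points. Write $(g,g')=\hat A^{-1}(b,\dot b)$. The component of $V$ in the $i$th plane is

$$V_i=\left(\frac{g_i}{\sigma'(z_i)},\ \ \frac{g_i'}{\sigma'(z_i)}-\frac{g_i\,\sigma''(z_i)\,\dot z_i}{\sigma'(z_i)^2}\right), \tag{2}$$

and $g_i=(A^{-1}b)_i\ne0$.

Let $e_1,\dots,e_n$ be the standard basis. Say that unit $i$ is *free* at time $T$ if $Z_T$ is invariant along both $(e_i,0)$ and $(0,e_i)$. Say that it is *tied* if, for some $\lambda\in\mathbb C$, the set $Z_T$ is invariant along $(e_i,\lambda e_i)$ and satisfies

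$$\dot z_i=\lambda(z_i-\gamma)\quad\text{for every root $\gamma$ of $\sigma'$}. \tag{3}$$

If $\sigma$ is not a shifted power, (3) forces $\lambda=0$.

**Lemma 2.** *Let $T\ge T_0$. If $Z_T$ is invariant along $(a,a')$ and $a_i\ne0$, then unit $i$ is free or tied at time $T$.*

**Proof.** Take a generic point $(z,\dot z)$ of $Z_T$. Along the line $(z,\dot z)+t(a,a')$, the tangent space of $Z_T$ is one fixed subspace $E$. The restriction of $V$ to this line is a rational function of $t$ with values in $E$. All its Laurent coefficients therefore belong to $E$.

If $a_j=0$, then $V_j$ has no finite pole. If $a_j\ne0$, its poles lie at the points $(\gamma-z_j)/a_j$ with $\sigma'(\gamma)=0$. Since $z$ is generic in $\mathbb C^n$, different units have no pole in common. Thus the coefficients of the principal part of $V$ at $t_0=(\gamma-z_i)/a_i$ lie in the $i$th plane.

Let $\gamma$ have multiplicity $q$ as a root of $\sigma'$, and put $\lambda=a_i'/a_i$. By (2), the coefficient of $(t-t_0)^{-q}$ has a nonzero $z_i$-coordinate. The coefficient of $(t-t_0)^{-q-1}$ is a nonzero constant times

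$$\bigl(\dot z_i-\lambda(z_i-\gamma)\bigr)\,(0,e_i).$$

If (3) fails on $Z_T$ for some $\gamma$, these two coefficients span the $i$th plane, which is therefore contained in $E$. If (3) holds on $Z_T$, the first coefficient, being tangent to $Z_T$, is a nonzero multiple of $(e_i,\lambda e_i)$.

Finally, if a constant vector is tangent to $Z_T$ at generic points, then differentiation along it preserves the ideal of $Z_T$. By Taylor's formula, $Z_T$ is invariant along that vector. □

The next lemma says that, apart from rescalings, the input can alter the sensitivity of the output unit to a change of weights while leaving the state unchanged to first order.

**Lemma 3.** *For regular $\theta$ there is a subspace $\mathcal N\subseteq\mathbb R^w$ of dimension at most $w-r$ with the following property. If $\dot\theta\notin\mathcal N$ and $T$ is large enough, then every nonempty open set of real words of length $T$ contains a word at which the differential of*

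$$u\mapsto(x(T),\dot x(T))$$

*has $(0,e_1)$ in its image.*

**Proof.** If $\sigma$ is not a shifted power, set $\gamma=\eta=0$ in the formulas below. All the numbers $\lambda$ are then zero.

Suppose that unit $i$ is free or tied at a time $T\ge T_0$. Then $Z_T$ is the product of a variety in the other coordinates with either the whole $i$th plane or the line (3). The map $\hat\sigma$ sends the plane onto a dense subset of itself, and it sends the line onto the line

$$\dot x_i=d\lambda(x_i-\eta). \tag{4}$$

Since $Z_{T+1}$ is the closure of $\hat f(Z_T)$, it is invariant along a vector whose first half is $Ae_i$. By Lemma 2 and (R1), every out-neighbour of $i$ is free or tied at time $T+1$. If $i$ is free, then $Z_{T+1}$ is also invariant along $(0,Ae_i)$. Its out-neighbours then cannot satisfy (3), so they are free.

Lemma 2, applied to $(b,\dot b)$, shows that the out-neighbours of vertex $0$ are free or tied at all times $T\ge T_0$. Hence every unit is free or tied at all times $T\ge T_0+n$. There are two cases.

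*Some unit is free at some time $T\ge T_0+n$.* By (A2) and the loop at unit $1$, this unit is free at all large times $T$. For generic inputs, the differential of $u\mapsto(z,\dot z)(T)$ maps onto the tangent space of $Z_T$, and $\sigma'(z_1(T))\ne0$. Composing with $\hat\sigma$, we see that the differential of $u\mapsto(x,\dot x)(T+1)$ has $(0,e_1)$ in its image. A nonempty open set of real words is Zariski dense, and the differential is a real matrix there. The stated property follows.

*All units are tied at all times $T\ge T_0+n$.* Let $\Lambda_T$ be the diagonal matrix of the corresponding numbers $\lambda$. By (1), (3) and (4),

$$\Lambda_{T+1}(Ax+Bu+c-\gamma\mathbf 1)=\dot Ax+dA\Lambda_T(x-\eta\mathbf 1)+\dot Bu+\dot c$$

for $x=x(T+1)$ and $u=u(T+1)$. By density, this is an identity in $x$ and $u$.

Compare coefficients. An edge $0\to i$ gives $\lambda_{i,T+1}=\dot b_i/b_i$, and an edge $j\to i$ gives $\lambda_{i,T+1}=d\lambda_{j,T}+\dot A_{ij}/A_{ij}$. By induction on the distance from vertex $0$, the matrices $\Lambda_T$ are eventually equal to one real matrix $\Lambda$. Hence

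$$\dot A=\Lambda A-dA\Lambda,\qquad\dot B=\Lambda B,\qquad\dot c=\Lambda(c-\gamma\mathbf 1)+d\eta A\Lambda\mathbf 1. \tag{5}$$

Put $D(t)=\dot x(t)-d\Lambda(x(t)-\eta\mathbf 1)$. Equations (5) give $\dot z(t)=\Lambda(z(t)-\gamma\mathbf 1)+AD(t)$ for every $t\ge0$, and so

$$D(t+1)=\operatorname{diag}\bigl(\sigma'(z(t))\bigr)\,A\,D(t).$$

Each $\sigma'(z_i(t))$ is a nonzero polynomial in the inputs, by (R2) for $t<n$ and by density afterwards. Since $D(t)$ vanishes identically for large $t$, we get $D(0)=0$, that is,

$$\dot x^0=d\Lambda(x^0-\eta\mathbf 1). \tag{6}$$

If $\xi_i=0$, this forces $\lambda_i\eta=0$. Thus $\Lambda$ is supported on the scalable units. The directions given by (5) and (6) for such $\Lambda$ form the required subspace $\mathcal N$. □

### 4.2. A scalar system

In case (a) of (A3), put $Q=\{1\}$. In either case there is a polynomial

$$F(y)=\pi_0+\sum_{i\in Q}\pi_i\,\sigma(y+\zeta_i),\qquad\pi_1\ne0,$$

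with $d$ distinct real roots. This is immediate in case (a). In case (b), $d$ distinct translates of $\sigma'$ span the polynomials of degree less than $d$, by Taylor's formula and the Vandermonde determinant. So every polynomial of degree $d$ has the displayed form, with $\pi_1\ne0$ after a permutation of the $\zeta_i$.

Choose $R$ larger than the moduli of the roots, and multiply $F$ by a large constant. Then $F$ has $d$ holomorphic inverse branches $G_1,\dots,G_d$ on the disc $|y|<3R$. They are real on the real axis, satisfy $|G_a'|\le1/4$, and have disjoint images contained in $|y|<R$.

Let $\Omega=\{1,\dots,d\}^{\mathbb N}$, with the product topology and the shift $S$. The map

$$\omega\mapsto y_\omega=\lim_{t\to\infty}G_{\omega_0}\circ\cdots\circ G_{\omega_t}(0)$$

is continuous and injective, and $F(y_\omega)=y_{S\omega}$. Write $\omega^*=111\cdots$ and $y^*=y_{\omega^*}$. Then $F(y^*)=y^*$ and $F'(y^*)\ne0$.

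To extract a full $\log_2d$ bits per symbol, we must be able to read arbitrary Boolean functions of a block of symbols. The next two lemmas do this with the controlled system $y^+=F(y+v)$.

**Lemma 4.** *For disjoint nonempty compact sets $K_0,K_1\subset\mathbb R$, some composition of affine bijections and squarings maps $K_0$ into $(-2,-1)$ and $K_1$ into $(1,2)$.*

**Proof.** The sets are at positive distance, so their union splits into finitely many nonempty compact pieces $P_1<\dots<P_q$ that belong alternately to the two sets.

Suppose that $q\ge3$. Translate so that $P_1>0$, and choose points with $P_1<a_1<P_2<a_2<P_3$. Let $N$ be a power of two so large that $(\min P_3)^N>a_1^N+a_2^N$, and put $a=(a_1^N+a_2^N)/2$. The function $|s^N-a|$ is less than $a-a_1^N$ on $P_2$, lies strictly between $a-a_1^N$ and $a$ on $P_1$, and is increasing and greater than $a$ from $\min P_3$ on.

The map $s\mapsto(s^N-a)^2$ therefore puts the images of the pieces in the order $P_2,P_1,P_3,\dots,P_q$. Since $P_1$ and $P_3$ belong to the same set, only $q-1$ pieces remain. By repetition we reach $q=2$.

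The map $s\mapsto(s^2-1)^2-1$ is increasing on $[-1,0]$, with fixed points $-1$, $s_0=(1-\sqrt5)/2$ and $0$. Its iterates tend to $-1$ on $[-1,s_0)$ and to $0$ on $(s_0,0]$, uniformly on compact subsets. Use an affine bijection to place $K_0$ in the first interval and $K_1$ in the second. Iterate sufficiently often, and finish with $s\mapsto3s+3/2$. □

Let $\mathcal M$ be the semigroup generated by $F$ and the translations. It contains the maps $F_y(s)=F(y+s)-F(y)$. At consecutive roots of $F$, the derivative has opposite signs and modulus at least $4$, so $F'$ takes every value in $[-4,4]$. By Rolle's theorem, the roots of $F'$ are real and simple.

Choose maps $F_-$ and $F_+$ of the form $F_y$ with derivatives $1/2$ and $2$ at the origin. Koenigs' theorem [16, Section 8] states that an analytic map is analytically conjugate to its linear part near a fixed point whose multiplier has modulus other than $0$ and $1$. It gives limits

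$$2^jF_-^j(s)\to\chi(s),\qquad F_+^j(2^{-j}s)\to\rho(s),$$

uniform near $0$, where $\chi$ and $\rho$ are analytic and equal to $s+O(s^2)$. Exponents on maps denote iterates.

Let $s_\tau$ be a point at which $\sigma-\tau$ changes sign. Fix $\delta>0$ so small that on $[-\delta,\delta]$:

- both limits are uniform and $\chi$ is injective;
- for $s\ne0$, we have $1/2<\rho(s)/s<2$, $\ 0<F_-(s)/s<1$ and $\sigma(s_\tau+s)\ne\tau$.

Put $I_1=[\delta/16,\delta]$ and $I_0=-I_1$.

**Lemma 5.** *Let $K_0,K_1\subset\mathbb R$ be disjoint nonempty compact sets whose union has diameter at most $2\delta$. Some $M\in\mathcal M$ maps $K_i$ into the interior of $I_i$ for $i=0,1$.*

**Proof.** Translate both sets into $[-\delta,\delta]$. Let $\mathcal G$ consist of the uniform limits on this interval of sequences $M_j/\lambda_j$, where $M_j\in\mathcal M$ and $0<\lambda_j\to0$. It contains $\chi$.

The class $\mathcal G$ is clearly closed under addition of constants and multiplication by positive constants. Composing $M_j$ with a map $F_y$ for which $F'(y)=-1$ shows that it is closed under negation. If $y$ is a root of $F'$ and $M_j/\lambda_j\to\varphi$, then

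$$(F_y\circ M_j)/\lambda_j^2\to F''(y)\varphi^2/2,\qquad F''(y)\ne0.$$

So $\mathcal G$ is also closed under squaring.

Apply Lemma 4 to $\chi(K_0)$ and $\chi(K_1)$. We obtain $\varphi=\lim M_j/\lambda_j\in\mathcal G$ with $\varphi(K_0)\subset(-2,-1)$ and $\varphi(K_1)\subset(1,2)$. Choose integers $n_j\to\infty$ with $2^{n_j}\lambda_j\in[\delta/8,\delta/4]$, and pass to a subsequence on which these numbers converge to some $a$. Then $F_+^{n_j}\circ M_j\to\rho(a\varphi)$ uniformly on $K_0\cup K_1$. The limit maps $K_i$ into the interior of $I_i$, and so does $F_+^{n_j}\circ M_j$ for large $j$. □

### 4.3. Reading a label

We next define a net $\theta^*$ with architecture $\mathcal A$ that simulates the scalar system. Take a shortest path $0\to i_1\to\dots\to i_\ell\to1$. In case (b) of (A3), $\ell=0$.

If $\ell=0$, put $v=u_1$ and $h(u)=u$. Otherwise choose $\zeta$ with $\sigma'(\zeta)\ne0$, and let the path relay the input:

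$$x_{i_1}^+=\sigma(\zeta+u_1),\qquad x_{i_{j+1}}^+=\sigma\bigl(\zeta+x_{i_j}-\sigma(\zeta)\bigr),\qquad v=\kappa\bigl(x_{i_\ell}-\sigma(\zeta)\bigr).$$

The gain $\kappa\ne0$ will be chosen below. In both cases $v(t+\ell)=h(u_1(t))$ for a polynomial $h$ with $h(0)=0$ and $h'(0)\ne0$.

The units of $Q$ obey

$$x_i^+=\sigma(y+v+\zeta_i),\qquad\text{where } y=\pi_0+\sum_{j\in Q}\pi_jx_j,$$

so that $y^+=F(y+v)$. All remaining weights of $\theta^*$, including the initial state, are zero.

Let $Y(x)$ be the value of $y$ after $\ell$ steps from the state $x$. This is a polynomial in $x$ that does not depend on the inputs, and

$$Y(f_{\theta^*}(x,u))=F(Y(x)+h(u)). \tag{7}$$

Put $p=\ell+1$. The state reached from $x$ after a fixed word of length at least $p$ is a polynomial function of $Y(x)$ alone. For the word $u\,0^\ell$, consisting of one letter and $\ell$ zeros, that state is

$$\Gamma(Y(x)+h(u)). \tag{8}$$

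Here $\Gamma(s)$ has coordinates $\sigma(s+\zeta_i)$ on $Q$, $\sigma(\zeta)$ on the relay, and $\sigma(0)$ elsewhere.

We have $Y\circ\Gamma=F^p$. The state $x^*=\Gamma(y^*)$ is fixed under the zero input, and

$$Y(x^*)=y^*,\qquad \frac{\partial Y}{\partial x_1}(x^*)=\pi_1F'(y^*)^\ell\ne0. \tag{9}$$

**Lemma 6.** *Given finitely many pairs $(K_0,K_1)$ as in Lemma 5, the gain can be chosen so that the following hold.*

1. *Some word takes the net $\theta^*$ from its initial state to $x^*$.*
2. *For every compact $X\subset\mathbb R^n$ there are a bounded neighbourhood $U$ of $\theta^*$, a number $\mu>0$ and an integer $T_1$ such that each pair has a "reading word" of every length $T\ge T_1$. For all $\theta\in U$ and $x\in X$, this word takes $x$ to a state with $x_1\ge\tau+\mu$ if $Y(x)\in K_1$, and with $x_1\le\tau-\mu$ if $Y(x)\in K_0$. Only finitely many letters occur in the reading words.*

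**Proof.** We may assume that $\sigma$ increases through $s_\tau$, since otherwise we can exchange the roles of $K_0$ and $K_1$. Call a composition of maps $y\mapsto F(y+v)$ a *control sequence*. Every element of $\mathcal M$ is a control sequence followed by a translation.

Let $M$ and $M'$ be given by Lemma 5 for $(K_0,K_1)$ and $(I_0,I_1)$, respectively. Write $M'=W_0+a$, where $W_0$ is a control sequence, necessarily nonempty, and put $J_i=I_i-a$. The control sequences

$$W=W_0\circ M,\qquad W'(y)=W_0(y+a)$$

map $K_i$ and $J_i$, respectively, into the interior of $J_i$. By appending copies of $W'$, we may assume that both have length at least $p$.

For each $j$ with $0\le j<|W'|$, write

$$s_\tau+F_-^j(y+a)=E_j(y)+v_j+\zeta_1,$$

where $E_j$ is a control sequence of length $j$ and $v_j$ is a constant. By the choice of $\delta$, the value $\sigma(E_j(y)+v_j+\zeta_1)$ exceeds $\tau$ on $J_1$ and is less than $\tau$ on $J_0$.

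Over all the pairs we have used finitely many control values, none of which depends on $\kappa$. We need the range of $h$ to contain these values and also $y^*-Y(0)$. If $\ell=0$ or $d$ is odd, then $h$ is onto. Otherwise $Y(0)$ lies in the half-line $F(\mathbb R)$, so all the required values lie in one half-line independent of $\kappa$. The range of $h/\kappa$ is a half-line with $0$ in its interior, so a large $\kappa$ of the appropriate sign suffices. Statement 1 now follows from (8).

By (7), each of our control sequences is realized on $Y$ by an input word, which we denote by the same symbol. In the net $\theta^*$, the images of $Y^{-1}(K_i)$ under $W$ and of $Y^{-1}(J_i)$ under $W'$ are bounded. For large $R'$ they therefore lie in the interior of the compact set

$$\tilde J_i=\{x:\|x\|\le R',\ Y(x)\in J_i\}.$$

By compactness, for all $\theta$ near $\theta^*$ the word $W$ maps $X\cap Y^{-1}(K_i)$ into $\tilde J_i$, and $W'$ maps $\tilde J_i$ into itself.

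Choose $u_j$ with $h(u_j)=v_j$. By (8) and compactness, each of the finitely many words $E_j\,u_j\,0^\ell$ takes $\tilde J_i$ to the required side of $\tau$, with a uniform margin, for all $\theta$ near $\theta^*$. A reading word consists of $W$, any number of copies of $W'$, and one of these endings. All sufficiently large lengths occur. □

### 4.4. Storing the labels

Fix $\theta^*$ as in Lemma 6. Let $g_\theta$ be the state transition over $p$ steps of zero input, so that $g_{\theta^*}=\Gamma\circ Y$. Let $X_{\mathbb C}\subset\mathbb C^n$ be a closed ball about the origin containing all points within distance $1$ of $\Gamma(\{|s|\le R\})$. Put $X=X_{\mathbb C}\cap\mathbb R^n$.

We first show that, near $\theta^*$, one scalar equation suffices to impose an entire itinerary.

**Lemma 7.** *There are a neighbourhood $U_0$ of $\theta^*$, a constant $C_0$ and a continuous function $\Psi:\operatorname{int}X\times U_0\times\Omega\to\mathbb R$, analytic in its first two arguments, such that $\Psi(x,\theta^*,\omega)=Y(x)-y_\omega$ and the following holds. If $\Psi(x,\theta,\omega)=0$, then for all $t\ge0$ the states $x_t=g_\theta^t(x)$ lie in $X$ and satisfy*

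$$|Y(x_t)-y_{S^{pt}\omega}|+\|x_{t+1}-\Gamma(y_{S^{pt}\omega})\|\le C_0\|\theta-\theta^*\|.$$

**Proof.** Allow $x$ and $\theta$ to be complex, and put

$$\Delta_\theta=g_\theta-g_{\theta^*},\qquad e_\theta(s,x)=Y\bigl(\Gamma(s)+\Delta_\theta(x)\bigr)-F^p(s).$$

On the compact convex set $\mathcal D=\{|s|\le R\}\times X_{\mathbb C}$, these functions and their first derivatives in $(s,x)$ are $O(\|\theta-\theta^*\|)$. Let $G_{[t]}=G_{\omega_{pt}}\circ\cdots\circ G_{\omega_{pt+p-1}}$, which is an inverse branch of $F^p$.

Set $x_0=x$. On sequences $(s_t,x_{t+1})_{t\ge0}$ of points of $\mathcal D$, consider the operator

$$s_t'=G_{[t]}\bigl(s_{t+1}-e_\theta(s_t,x_t)\bigr),\qquad x_{t+1}'=\Gamma(s_t)+\Delta_\theta(x_t).$$

Use the norm $\sup_t\max(|s_t|,a\|x_{t+1}\|)$, where $a>0$ is so small that $a\|\Gamma'(s)\|\le1/4$ for $|s|\le R$. For $\theta$ near $\theta^*$, the operator maps this complete space into itself with Lipschitz constant at most $1/2$, uniformly in $x$ and $\omega$.

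Its fixed point is the uniform limit of the iterates of the zero sequence. Each coordinate of each iterate is holomorphic in $(x,\theta)$, is real for real $(x,\theta)$, and depends on finitely many symbols of $\omega$. Hence $\Psi=Y(x)-s_0$, with $s_0$ taken from the fixed point, has the stated regularity.

At $\theta^*$ the fixed point is $s_t=y_{S^{pt}\omega}$, $x_{t+1}=\Gamma(s_t)$. The operator for $\theta$ moves this sequence by $O(\|\theta-\theta^*\|)$, so its own fixed point lies within $O(\|\theta-\theta^*\|)$ of it.

Finally, the fixed point equations give $s_{t+1}=F^p(s_t)+e_\theta(s_t,x_t)=Y(x_{t+1})$. If $\Psi=0$, then also $s_0=Y(x_0)$, and therefore $x_{t+1}=\Gamma(Y(x_t))+\Delta_\theta(x_t)=g_\theta(x_t)$ for all $t$. □

**Lemma 8.** *For every neighbourhood $U\subseteq U_0$ of $\theta^*$ there are words $u^1,\dots,u^r$ and an integer $N$ with the following property. Whenever $\omega^1,\dots,\omega^r\in\Omega$ all begin with $N$ ones, some $\theta\in U$ satisfies*

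$$x(u^i;\theta)\in\operatorname{int}X,\qquad\Psi\bigl(x(u^i;\theta),\theta,\omega^i\bigr)=0\qquad(i=1,\dots,r).$$

**Proof.** For a scalar letter $a$, define $\Theta(x,a,\theta)=\Psi(f_\theta(x,a),\theta,\omega^*)$ near $(x^*,0,\theta^*)$. By (7),

$$\Theta(x,a,\theta^*)=F(Y(x)+h(a))-y^*.$$

By (9), $\Theta$ vanishes at $(x^*,0,\theta^*)$, while $\partial\Theta/\partial a$ and $\partial\Theta/\partial x_1$ do not. The implicit function theorem gives open neighbourhoods $X_1$ of $x^*$ and $U_1\subseteq U$ of $\theta^*$, and an analytic function $\psi$ on $X_1\times U_1$ with

$$\Theta(x,\psi(x,\theta),\theta)=0. \tag{10}$$

After shrinking the neighbourhoods, $\partial\psi/\partial x_1$ is nowhere zero, and $\partial\Theta/\partial a\ne0$ on the graph of $\psi$.

By Lemma 1 we may choose a regular $\theta_0\in U_1$ as close to $\theta^*$ as we wish. If it is close enough, the open sets

$$O_T=\{u\in(\mathbb R^m)^T:x(u;\theta_0)\in X_1\}$$

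are nonempty for arbitrarily large $T$. Indeed, the word in statement 1 of Lemma 6 leads to some $x\in X_1$. Append the letter $\psi(x,\theta_0)$ and then any positive multiple of $p$ zeros. By Lemma 7, the resulting state is within $C_0\|\theta_0-\theta^*\|$ of $x^*$.

For $u\in\bigcup_TO_T$, define $\phi_u(\theta)=\psi(x(u;\theta),\theta)$ near $\theta_0$. We claim that the common kernel of the differentials $d\phi_u(\theta_0)$ lies in the subspace $\mathcal N$ that Lemma 3 associates with $\theta_0$.

Let $\dot\theta\notin\mathcal N$, and take a large $T$ with $O_T\neq\emptyset$. On $O_T$,

$$d\phi_u(\theta_0)\,\dot\theta=\psi_x(x(T),\theta_0)\,\dot x(T)+\psi_\theta(x(T),\theta_0)\,\dot\theta.$$

By Lemma 3, at some word of $O_T$ there is a direction in which $(x(T),\dot x(T))$ has derivative $(0,e_1)$. In that direction the right-hand side has derivative $\partial\psi/\partial x_1\ne0$. It is therefore not identically zero on $O_T$, which proves the claim.

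Since $\dim\mathcal N\le w-r$, there are $r$ words $u$ with linearly independent differentials $d\phi_u(\theta_0)$. Append to each its letter $\phi_u(\theta_0)$, call the results $u^1,\dots,u^r$, and put

$$\Phi_i(\theta,\omega)=\Psi(x(u^i;\theta),\theta,\omega).$$

By (10), $\Phi_i(\cdot,\omega^*)$ vanishes at $\theta_0$, and its differential there is $-\partial\Theta/\partial a$ times the corresponding $d\phi_u(\theta_0)$. Thus $\theta\mapsto(\Phi_i(\theta,\omega^*))_{i\le r}$ is a submersion at $\theta_0$. It has a continuous right inverse $\iota:[-\epsilon,\epsilon]^r\to U_1$ for some $\epsilon>0$.

By uniform continuity there is an $N$ such that $|\Phi_i(\iota(s),\omega)-s_i|\le\epsilon$ for all $i$, all $s$ in the cube and all $\omega$ beginning with $N$ ones. The continuous map

$$s\mapsto s-\bigl(\Phi_i(\iota(s),\omega^i)\bigr)_{i\le r}$$

then sends the cube into itself. By Brouwer's theorem it has a fixed point $s$, and $\theta=\iota(s)$ is as required. □

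**Proof of Theorem 3.** Choose $L_0$ such that the points $y_\omega$, for $\omega$ beginning with $L_0$ ones, form a set of diameter at most $\delta$. Choose $L\ge1$ such that $P=L_0+L$ is a multiple of $p$ and $q=\lfloor L\log_2d\rfloor$ satisfies

$$q/P>(1-\epsilon)\log_2d.$$

Since $2^q\le d^L$, we can assign to the vectors $e\in\{0,1\}^q$ distinct blocks $[e]\in\{1,\dots,d\}^P$, each beginning with $L_0$ ones.

For $1\le l\le q$ and $i\in\{0,1\}$, let $K_i^l$ be the closed $\epsilon'$-neighbourhood of the compact set

$$\{y_\omega:\ \omega\text{ begins with a block }[e]\text{ for which }e_l=i\}.$$

For small $\epsilon'>0$, each pair $(K_0^l,K_1^l)$ satisfies the hypothesis of Lemma 5. These pairs do not depend on the gain.

Choose $\theta^*$ for them by Lemma 6, and then take $X$ and $\Psi$ as in Lemma 7. Let $U,\mu,T_1$ be given by statement 2 of Lemma 6. Shrink $U$ so that $U\subseteq U_0$ and $C_0\|\theta-\theta^*\|\le\epsilon'$ on $U$. Finally, take $u^1,\dots,u^r$ and $N$ from Lemma 8, increasing $N$ to a multiple of $p$. None of these choices depends on $k$.

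Put $k_0=\max_i|u^i|+N+T_1$ and $J=\lfloor(k-k_0)/P\rfloor$. For $1\le i\le r$, $0\le j<J$ and $1\le l\le q$, let $u^{i,j,l}$ consist of

- the word $u^i$,
- then $N+jP$ zeros,
- then the reading word for $(K_0^l,K_1^l)$ that brings the total length to $k$.

All letters come from a finite set independent of $k$.

Given any labels for the triples $(i,j,l)$, collect them into vectors $e^{i,j}\in\{0,1\}^q$ and set

$$\omega^i=1^N\,[e^{i,0}]\,[e^{i,1}]\cdots[e^{i,J-1}]\,111\cdots.$$

Let $\theta\in U$ be given by Lemma 8. By Lemma 7, the state $x$ reached after $u^i$ and $N+jP$ zeros lies in $X$, and $Y(x)$ is within $\epsilon'$ of $y_{S^{N+jP}\omega^i}$. The sequence $S^{N+jP}\omega^i$ begins with $[e^{i,j}]$. Hence $Y(x)$ lies in $K_1^l$ if $e_l^{i,j}=1$, and in $K_0^l$ otherwise. The reading word therefore produces the prescribed label, with margin $\mu$.

The $rJq$ words $u^{i,j,l}$ are thus distinct and shattered. Since $rJq/k\to rq/P>(1-\epsilon)r\log_2d$, the theorem follows. □

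**Proof of Theorem 1.** Combine Theorems 2 and 3 with the inequality $\mathrm{VC}_\tau(\mathcal A,k)\le\mathrm{VC}(\mathcal A,k)$. □

## 5. Final remarks

Three problems remain open.

(1) Some condition like (A1) is needed. Suppose that a scalar input feeds many parallel units without loops, and that these feed an output unit with a loop. For $t\ge1$ we have $z_1(t)=a\,\sigma(z_1(t-1))+P(u(t-1))$, where $P$ is a polynomial of degree at most $d$. The output depends only on $a$, $z_1(0)$ and $P$. Warren's bound then gives $\mathrm{VC}_\tau(\mathcal A,k)\le(d+3)k\log_2d+O(\log k)$, however large $w$ is. Under (A3) alone, does the limit always exist, and is it an integer multiple of $\log_2d$?

(2) Condition (A3) supplies a real horseshoe with as many branches as the degree allows. A single neuron with activation $s^3$ is monotone in its state and has no horseshoe. Is its VC dimension $o(k)$?

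(3) The upper bound has error $O(\log k)$, whereas the lower bound has an error $o(k)$ for which we give no rate. Is $\mathrm{VC}(\mathcal A,k)=rk\log_2d+O(\log k)$ for every admissible architecture, and how large must $k$ be, in terms of $w$, before the leading term dominates?
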